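# Learning Mixtures of Multinomial Logits in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ multinomial logits is the standard model of a population with $k$ types of users choosing among $n$ items. We study the problem of learning such a mixture from an oracle that, given a slate of items, returns the choice of one random user. Published algorithms cover one component, or two components under additional assumptions, and the general case has been open since the work of Chierichetti, Kumar and Tomkins. We give an adaptive algorithm that learns the choice distributions of all slates, to $\ell_1$ error $\epsilon$, in $f(k)\,n^9/\epsilon^7$ queries and time. The exponents do not depend on $k$, and nothing is assumed about separation, genericity, weight ratios or mixing probabilities. We also show that exponents independent of $k$ require both adaptivity and large slates: non-adaptive algorithms need $\Omega_k(n^{2k})$ queries, and algorithms limited to slates of size $b$ need $\Omega_k((n/b)^{2k-1})$. Our approach comes from fuzzy clustering with similarity queries, where every item is expressed through its similarities to a few anchor items. We show that choices can simulate the required similarities.

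## 1 Introduction

The multinomial logit (MNL), or softmax, is the most widely used model of discrete choice. Each item has a positive weight, and a user who is shown a slate picks an item with probability proportional to its weight. Since users disagree, one usually works with a mixture of MNLs. With enough components, such mixtures approximate every random utility model [9].

The learning theory of these mixtures is much less developed than their use. A single MNL can be learned on all slates from $\Theta(n\log n/\epsilon^2)$ queries [2]. Chierichetti, Kumar and Tomkins [4] learned a uniform mixture of two MNLs from exact choice probabilities, and left open both non-uniform mixtures and more than two components. Tang [11] treated two components under further assumptions. We know of no published algorithm with polynomial sample complexity for arbitrary mixtures, even when $k=2$.

There are three difficulties. Each user makes only one choice, so correlations between items are never observed directly. Components may nearly coincide. Finally, weight ratios are unbounded, so two items can be comparable for one type of user and arbitrarily far apart for another.

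### 1.1 Choice vs. Similarity Queries

Our starting point is the work of Huleihel, Mazumdar and Pal [6] on fuzzy clustering, where each item has a hidden $k$-dimensional membership vector. They spend higher-order queries only on a few *anchor* items. Every other item is then located by its inner products, or similarities, with the anchors. They reach small clusters by sampling again among items that are not yet explained, and for two clusters they group items into geometric bins of comparable weight.

In a mixture of MNLs, an item also has a hidden $k$-dimensional vector, namely its weights in the $k$ components. The oracle does not report similarities between these vectors. It would do so if slates could contain repeated or fractional copies of items, because of the identity
$$\frac1x-\frac2{x+d}+\frac1{x+2d}=\frac{2d^2}{x(x+d)(x+2d)}. \tag{1}$$
Take $d$ to be the difference between the weight of an item and a linear combination of anchor weights. Averaged over the users, the left side of (1) is a combination of choice probabilities, and the right side is a weighted squared distance. We show that ordinary slates determine the effect of such copies for all but a bounded number of items.

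### 1.2 Our Contributions and Techniques

Our main result, Theorem 3, is that every mixture of $k$ MNLs can be learned on all slates in $f(k)\,n^9/\epsilon^7$ queries and time. The algorithm learns the winning probability of each item separately, in two stages.

The first stage builds a *chart*. This is a partition of the items into polylogarithmically many groups, within each of which the relevant weights are linear in known features. The main step is to prove that every large enough set contains an item whose weights can be certified from those of $k+1$ others, using slates of bounded size. The proof uses nonnegative test functions such as (1), so components cannot cancel and never have to be told apart. The loss in accuracy is therefore a fixed power, whatever $k$ is.

The second stage uses the features to choose a few slates, some of them large. It then extrapolates to every slate by linear programming.

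Theorem 4 shows that without adaptivity, or without large slates, the exponent of $n$ must grow linearly in $k$.

### 1.3 Related Work

Earlier work falls into two lines. In the first, as here, the learner selects slates and observes single choices. Tang [11] recovers the weights of a mixture of two MNLs, assuming a known mixing probability, identifiability on a finite universe, and comparable choice probabilities. Generic identifiability for two components is proved in [11, 13]. Our objective is the one used in [2] for $k=1$. For general random utility models, the algorithm of [3] uses slates of size about $\sqrt n$ and superpolynomially many queries.

In the second line, each user reveals a ranking or several comparisons [10, 14]. This gives direct access to higher moments, which our oracle does not provide. Our lower bounds adapt the non-identifiable mixtures of [14], in which a single item distinguishes the components.

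Besides [6], we borrow several tools. Turning "every large set contains an inferable item" into an algorithm is the inference-dimension argument of [7], a relative of Clarkson's sampling [5]. Barycentric spanners are from [1], and were used for learning from conditional queries in [8]. Linearizing a rational fit is a classical device, familiar from Berlekamp–Welch decoding.

### 1.4 Organization

Section 2 defines the problem. Section 3 gives the algorithms and Theorems 1–4, which are proved in Section 4. Section 5 lists open questions. Two lemmas on polynomials are in the appendix.

## 2 Model Formulation and Background

### 2.1 The Choice Model

A *slate* is a nonempty subset of $[n]$. For a function $w$ on items, write $w(S)=\sum_{m\in S}w(m)$.

**Definition 1 ($k$-MNL).** A $k$-MNL $M$ consists of a probability vector $(\lambda_1,\dots,\lambda_k)$ and weight functions $w_1,\dots,w_k:[n]\to\mathbb R_{>0}$. It chooses $i$ from a slate $S\ni i$ with probability
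$$M(i\mid S)=\sum_{j=1}^k\lambda_j\frac{w_j(i)}{w_j(S)}.$$

For an item $o$ and a nonnegative vector $z$ indexed by the other items, define
$$F_o(z)=\sum_{j=1}^k\frac{\lambda_j}{1+\sum_m z_m\,w_j(m)/w_j(o)}.$$
We identify sets with their indicator vectors, so that $F_o(T)=M(o\mid T\cup\{o\})$. Other vectors $z$ describe slates with copies, which cannot be queried.

### 2.2 The Oracle

**Definition 2 (Choice Oracle).** A query is a slate $S$. The answer is an independent sample from $M(\cdot\mid S)$.

### 2.3 Objective and Learning Problem

Without separation assumptions the parameters cannot be recovered from samples, so the goal is prediction.

**Definition 3 (Learner).** An algorithm is an $(\epsilon,\delta)$-learner if, for every $k$-MNL $M$, with probability at least $1-\delta$ it outputs a predictor $\widehat M$ satisfying
$$\max_S\|\widehat M(\cdot\mid S)-M(\cdot\mid S)\|_1\le\epsilon.$$

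We now fix notation. The relation $A\lesssim B$ means $A\le CB$ for a computable constant $C$ depending only on $k$. Set
$$u=\max\{u_0,\lceil (n/\epsilon)^{1/20}\rceil\},\qquad \zeta=u^{-21},\qquad \tau=u^{-65},\qquad L=4k^2 .$$
We write $\mathrm{polylog}$ for a quantity at most $C(\log u)^C$, again with $C$ depending only on $k$. The integer $u_0=u_0(k)$ is large enough for the finitely many steps in which such a factor is bounded by a fixed power of $u$.

A component is *heavy* if its mixing probability is at least $\zeta$. To *estimate* a slate is to query it $O(\tau^{-2}\log u)$ times and record the frequencies. The estimate is *accurate* if every frequency is within $\tau$ of the true probability. By Hoeffding's inequality, this fails with probability at most $u^{-100}$.

A *$c$-spanner* of a finite family of vectors is a linearly independent subfamily that expresses every member with coefficients in $[-c,c]$. By Cramer's rule, a maximum-volume basis of the span, chosen from the family, is a $1$-spanner. In $\mathbb R^d$, a $2$-spanner can be found in polynomial time with $\mathrm{poly}(d)$ linear optimizations over the family [1]. To *peel* a family is to repeatedly remove a spanner of what remains. The removed spanners are its *layers*.

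## 3 Algorithms and Theoretical Guarantees

We fix a reference item $i$ and learn $F_i(T)$ for all $T\subseteq[n]\setminus\{i\}$. The full learner does this for every $i$.

### 3.1 Sequential Algorithm

The first stage looks for relations of the following kind.

**Definition 4 (Relation).** A relation is a triple $(\ell,B,\beta)$, where $B$ is a nonempty set of at most $k+1$ items, $\ell\notin B$, and $\beta\in[-1,1]^B$. A weight function $w$ *obeys* it if at least one of the following holds.

- (Small) $w(m)\le\zeta^2w(i)$ for all $m\in B\cup\{\ell\}$.
- (Large) $w(m)\ge\zeta^{-2}w(i)$ for all $m\in B\cup\{\ell\}$.
- (Linear) The weights on $B\cup\{\ell\}$ are within a factor $16$ of each other, and $|w(\ell)-\sum_{m\in B}\beta_mw(m)|\le\zeta w(\ell)$.

Given estimates for all slates in $X\cup\{i\}$, call a $k$-MNL on $X\cup\{i\}$ *consistent* if it matches all of them to within $\tau$. A relation on items of $X$ is *certified by $X$* if every heavy component of every consistent model obeys it.

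The algorithm draws anchors from the unexplained items, certifies what it can, and repeats. The parameters $s\lesssim1$ and $G=\mathrm{polylog}$ are specified in Section 4.1.

> **Algorithm 1: Chart$(i)$**
>
> 1. Set $U=[n]\setminus\{i\}$.
> 2. While $|U|>4G$, for at most $R=\lceil\log_2(10n)\rceil$ rounds:
>    - Draw a uniformly random $A\subset U$ of size $4G$.
>    - For each $\ell\in U\setminus A$ and each $s$-element set $X$ with $\ell\in X\subseteq A\cup\{\ell\}$, estimate all slates in $X\cup\{i\}$.
>    - For each $\ell$ for which some such $X$ certifies a relation $(\ell,B,\beta)$, choose one. Move $\ell$ from $U$ to the group labeled $B$. Give it the feature $y_\ell=(1,\widehat\beta)$, where $\widehat\beta$ is rational and $\|\widehat\beta-\beta\|_1\le\zeta/16$.
>    - Move each item of $A$ from $U$ to a group of its own, with feature $(1)$.
> 3. If $|U|>4G$, fail. Otherwise put each item of $U$ in a group of its own, with feature $(1)$.

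Features are padded with zeros to lie in $\mathbb Q^{k+2}$. The groups and features together form the *chart*.

**Definition 5 (Valid Chart).** A chart is valid if for each heavy component $j$ of $M$ there is a function $\tilde a_j:[n]\setminus\{i\}\to\mathbb R_{\ge0}$ with the following properties.

1. On each group, $\tilde a_j(\ell)$ is a linear function of $y_\ell$, and $\tilde a_j(\ell)\le512\,\tilde a_j(\ell')$ for all $\ell,\ell'$ in the group.
2. For every $T$, the value $\widetilde F(T)=\sum_{j\text{ heavy}}\lambda_j/(1+\tilde a_j(T))$ is within $(k+18)\zeta$ of $F_i(T)$.

The functions $\tilde a_j$ appear only in the analysis.

**Theorem 1.** *Algorithm 1 estimates $n\cdot\mathrm{polylog}$ slates and uses $n\cdot\mathrm{polylog}$ further time. With probability at least $1-1/(50n)$, it returns a valid chart with $\mathrm{polylog}$ groups and features of bit length $\mathrm{polylog}$.*

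*Proof sketch.* Every large set contains a sequence of items along which each true component is either nearly constant or changes very steeply. An item in the middle is a linear combination of its neighbors in the nearly constant components. In the steep components, it lies between the two ends of the sequence. Each of these facts says that some nonnegative test function has a tiny mean. The means are determined by the estimates, so the same facts hold in every consistent model. It follows that a random anchor set explains three quarters of the remaining items in expectation.

### 3.2 From a Chart to All Slates

The basic operation is to extrapolate a ratio of two polynomials. Its input is a finite set of points $\mathcal D$, values $(v_x)_{x\in\mathcal D}$, a target point $x^*$, and parameters $\Lambda,\eta$. We solve the following linear program in the coefficients of two polynomials $p,q$ of degree at most $k$, and return $p(x^*)$:
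$$q(x^*)=1,\qquad 0\le q(x)\le\Lambda,\quad |p(x)-v_xq(x)|\le\Lambda\eta\quad\text{for all }x\in\mathcal D. \tag{2}$$
Extrapolating from small slates to large ones would amplify errors by $n^{\Theta(k)}$. We avoid this by querying *bundles* of items, at a size scale matched to the target. Write $y(T)=\sum_{\ell\in T}y_\ell$ and $L'=L+2k$.

> **Algorithm 2: Prepare and Predict**
>
> *For each group:*
>
> 1. Peel its features using $2$-spanners. For $h\in[L']$, let *part $h$* be the union of the layers whose index is congruent to $h$ modulo $L'$.
> 2. Make each item of the first $L'$ layers a singleton *bin*. The remaining items, if any, form one more bin, the *body*.
> 3. For each $h$ and each power of two $\sigma\le2n$, compute a $2$-spanner of $\{y(T):T\subseteq\text{part }h,\ |T|\le\sigma\}$. The sets realizing it are the *$(h,\sigma)$-bundles*.
>
> *Queries:*
>
> 4. A *pattern* is a choice of at most $2k$ bins, with a scale $\sigma$ for each chosen body. Its *levels* are the $L$ smallest $h\in[L']$ such that no chosen singleton lies in part $h$ of its group.
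> 5. A *test set* of a pattern consists of its singletons and at most one bundle per level $h$. That bundle must be an $(h,\sigma)$-bundle from the group of a chosen body, where $\sigma$ is the scale of that body. Estimate $T\cup\{i\}$ for every test set $T$ of every pattern.
>
> *To predict $F_i(T)$:*
>
> 6. Split $T$ into *blocks*, its nonempty intersections with the bins.
> 7. Use (2) to extrapolate from the test sets to each union of at most $2k$ blocks.
> 8. Use (2) again to extrapolate from these unions to $T$.

The points and parameters for steps 7 and 8 are given in Section 4.2. If a program is infeasible, the prediction is arbitrary.

**Theorem 2.** *Given a valid chart as in Theorem 1, Algorithm 2 estimates $\mathrm{polylog}$ slates and uses $n^2\cdot\mathrm{polylog}$ further preparation time. If the estimates are accurate, then for every $T\subseteq[n]\setminus\{i\}$ it predicts $F_i(T)$ to within $\zeta\cdot\mathrm{polylog}$, in time $n\cdot\mathrm{polylog}$.*

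Together, the two stages give our main result.

**Theorem 3.** *There is a computable function $f$ such that, for all $n,k$ and $\epsilon,\delta\in(0,1/2)$, $k$-MNLs have an $(\epsilon,\delta)$-learner with query and time complexity at most*
$$f(k)\,\frac{n^9}{\epsilon^7}\log\frac1\delta .$$
*The predictor evaluates any slate in time $f(k)\,(n^3/\epsilon)\log(1/\delta)$, without further queries.*

### 3.3 The Need for Adaptivity and Large Slates

The learners for a single MNL in [2] query only pairs, and one of them is non-adaptive. For mixtures, either restriction is costly.

**Theorem 4.** *For every $k$ there are $\epsilon_k,c_k>0$ such that the following holds for $n\ge2k$ and every $(\epsilon_k,1/3)$-learner.*

1. *If it is non-adaptive, it makes at least $\frac13\binom n{2k}$ queries.*
2. *If it queries only slates of size at most $b$, it makes at least $c_k(n/b)^{2k-1}$ queries.*

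In particular, a query bound of $f(k)\,n^{O(1)}$ requires slates of size $n^{1-O(1/k)}$.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 Auxiliary Lemmata

Call two models *close on $W$* if their choice probabilities differ by at most $2\tau$ on every slate in $W$. Let $c=5(k+1)$. A vector $z$ is *admissible* if it has at most $k+3$ nonzero entries, all in $[1/c,c]$.

**Lemma 1 (Simulating copies).** *Let $M,M'$ be $k$-MNLs that are close on $W$, and let $o\in W$. There is a set $E_o\subseteq W\setminus\{o\}$ of size at most $e_k=2kL(132k+1)^{2k}$ such that*
$$|F_o(z)-F'_o(z)|\lesssim u\tau$$
*for every admissible $z$ supported on $W\setminus(E_o\cup\{o\})$. Here $F'_o$ is defined from $M'$.*

*Proof.* Index the components of both models by $j\in[2k]$. For $m\in W\setminus\{o\}$, define $x_m\in\mathbb R^{2k}$ by
$$x_{mj}=\min\{w_j(m)/w_j(o),\,1/\tau\}.$$
Capping the ratios in this way changes $F_o$ and $F'_o$ by at most $c\tau$ at admissible vectors and at indicator vectors. Indeed, an affected denominator is at least $1/(c\tau)$ both before and after. The difference of the capped functions is
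$$\sum_{j=1}^{2k}\frac{\pm\lambda_j}{1+x_j}=\frac{r(x)}{q(x)}\quad\text{at }x=\sum_mz_mx_m,$$
where $q(x)=\prod_j(1+x_j)$ and $\deg r\le2k$.

Let $\rho=u^{1/(2k)}$, and sort the items into cells by the vector $(\lfloor\log_\rho(1+x_{mj})\rfloor)_j$. Since $1+x_{mj}\le u^{66}$, there are at most $(132k+1)^{2k}$ cells. Peel each cell using $1$-spanners, and let $E_o$ consist of the first $L$ layers of every cell.

Fix a nonzero $z$ as in the statement, and put $x^*=\sum_mz_mx_m$. Let $\mathcal F_h$ be the union of the $h$-th layers of the cells that meet the support of $z$. These families and $x^*$ satisfy the hypothesis of Lemma 5 in the appendix, with constants depending only on $k$.

Let $x$ be a sum of at most one vector from each $\mathcal F_h$. It comes from a set of distinct items, so closeness gives $|r(x)|\lesssim\tau q(x)$. Each of these items shares a cell with an item in the support of $z$. Hence $1+x_j\lesssim\rho(1+x^*_j)$ for all $j$, and so $q(x)\lesssim u\,q(x^*)$. Lemma 5 now gives $|r(x^*)|\lesssim u\tau\,q(x^*)$. ∎

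We can now fix the parameters of Algorithm 1:
$$g=(k+3)e_k+1,\qquad s=2g+(g+1)(k+1)+1,$$
$$\nu=\lceil\log_2(1/\tau)\rceil+1,\qquad G=(s+4\nu)^{8^k}.$$

Order the items by their labels. A component $j$ is *flat* on a set $X\not\ni i$ if its weights on $X$ are within a factor $2$ of each other. It is *steep* on $X$ if both of the following hold:

- $w_j$ is monotone along $X$, and consecutive weights differ by a factor of at least $1/\tau$;
- the ratios $w_j(m)/w_j(i)$, for $m\in X$, are either all at most $\tau$ or all at least $1/\tau$.

**Lemma 2 (Flat or steep).** *Every $Y\subseteq[n]\setminus\{i\}$ with $|Y|\ge G$ contains an $s$-element set on which each component of $M$ is flat or steep.*

*Proof.* Both properties pass to subsets. It therefore suffices to show that, for one component $j$, any set of $N\ge(4\nu)^4$ items has a flat or steep subset of size at least $N^{1/8}$.

Sort the items into cells by $\lfloor\log_2w_j(\cdot)\rfloor$. A cell with at least $\sqrt N$ items is a flat subset. Otherwise more than $\sqrt N$ cells are nonempty. Discard the cells whose index is at distance less than $\nu$ from $\lfloor\log_2w_j(i)\rfloor$. Keep the side with more nonempty cells, then the most common index class modulo $\nu$, and then one item per cell. At least $(\sqrt N-2\nu)/(2\nu)\ge N^{1/4}$ items remain. By the Erdős–Szekeres theorem, $w_j$ is monotone along at least $N^{1/8}$ of them. This subset is steep. ∎

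**Lemma 3 (Every large set contains a relation).** *Every $Y\subseteq[n]\setminus\{i\}$ with $|Y|\ge G$ contains an $s$-element set $X$, and a relation $(\ell,B,\beta)$ on items of $X$, with the following property. If a $k$-MNL $M'$ is close to $M$ on $X\cup\{i\}$, then every heavy component of $M'$ obeys the relation.*

*Proof.* **The relation.** Take $X$ from Lemma 2. The words flat and steep always refer to components of $M$ on $X$. Set aside the first $g$ and the last $g$ items of $X$. To every other item assign the vector
$$v_m=\big(1,(w_j(m))_{j\text{ flat}}\big).$$
Peel $g+1$ layers $B_1,\dots,B_g,B$ using $1$-spanners. Each has between $1$ and $k+1$ items, so some item $\ell$ remains. Write $v_\ell=\sum_{m\in B}\beta_mv_m$ with $\beta\in[-1,1]^B$. This defines the relation, which does not depend on $M'$.

**The auxiliary items.** Fix $M'$ and a heavy component of it, with weight function $w'$. Apply Lemma 1 with $W=X\cup\{i\}$ to each $o\in B\cup\{\ell,i\}$. The sets $E_o$ together contain fewer than $g$ items. We can therefore choose, avoiding all of them, an item $m_-$ among the first $g$, an item $m_+$ among the last $g$, and a layer $B'\in\{B_1,\dots,B_g\}$.

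Put $Q=B'\cup\{m_-,m_+\}$. The *ratio vector* of a weight function $w$ at $o$ is $a=(w(m)/w(o))_{m\in Q}$. We write $a_\pm$ for $a_{m_\pm}$.

A *test function* is a nonnegative function $H$ on $\mathbb R_{>0}^Q$ of the form $\sum_z c_z/(1+\langle z,a\rangle)$, with each $z$ admissible and $\sum_z|c_z|\lesssim1$. By Lemma 1, its means over the components of $M$ and of $M'$ differ by $\lesssim u\tau$. Since $H\ge0$ and $w'$ is heavy, we obtain the following for each $o\in B\cup\{\ell,i\}$:

> (∗) If $H\lesssim\tau$ at the ratio vector of every component of $M$, then $H\lesssim u\tau/\zeta=\zeta^2/u$ at the ratio vector of $w'$.

To build test functions we use the identity
$$\int_0^\infty e^{-t(1+p+\langle z,a\rangle)}dt=\frac1{1+p+\langle z,a\rangle}=\frac1{1+p}\cdot\frac1{1+\langle z/(1+p),a\rangle}. \tag{3}$$
Thus copies of $o$ itself are obtained by scaling down the other items.

**Step 1: a dichotomy.** Fix $o\in B\cup\{\ell\}$. For each flat $j$, let $\alpha^j\in[1/2,2]^Q$ be the ratio vector of $w_j$ at $o$. Define
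$$\Phi(t,a)=\prod_{j\text{ flat}}\ \sum_{m\in Q}\big(e^{-ta_m}-e^{-t\alpha^j_m}\big)^2,$$
$$\Psi(t,a)=e^{-t(a_-+a_+)}+(1-e^{-ta_-})(1-e^{-ta_+}),$$
and $H_1(a)=\int_0^\infty e^{-t}\,\Phi\,\Psi\,dt$. Expanding gives terms as in (3), with $0\le p\le4k$ and integer entries $z_m\le2k+1$. So $H_1$ is a test function.

It vanishes at the flat components. At a steep component, one of $a_\pm$ is at most $\tau$ and the other is at least $1/\tau$. There $\int_0^\infty e^{-t}\Psi\,dt\le2\tau$ and $\Phi\lesssim1$. By (∗), the ratio vector $a$ of $w'$ satisfies $H_1(a)\lesssim\zeta^2/u$.

Put $\overline a=\max(a_-,a_+)$ and $\underline a=\min(a_-,a_+)$. We claim that
$$\text{either}\quad\text{(I) }\ a\in[1/4,4]^Q,\qquad\text{or}\quad\text{(II) }\ \underline a\lesssim\zeta^2/u\ \text{ and }\ 1/\overline a\lesssim\zeta^2/u .$$
Suppose (I) fails. Then $\Phi\gtrsim1$ for $t\in[1,2]$, and integrating over this interval gives
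$$e^{-4\overline a}+(1-e^{-\overline a})(1-e^{-\underline a})\lesssim\zeta^2/u.$$
The first term forces $\overline a\ge8$, and the second then gives $\underline a\lesssim\zeta^2/u$. Next take $t\in[1/\overline a,2/\overline a]$. There $e^{-t\overline a}\le e^{-1}$, while $e^{-t\alpha^j_m}\ge e^{-1/2}$ for all $j,m$. So $\Phi\gtrsim1$ and $\Psi\ge e^{-4}$ on this interval, which gives $1/\overline a\lesssim\zeta^2/u$. This proves the claim.

In case (I), $w'(m_-)$ and $w'(m_+)$ are within a factor $16$ of each other. In case (II) they are not. Hence the same case holds for all $o\in B\cup\{\ell\}$.

**Step 2: case (I) implies (Linear).** All weights on $B\cup\{\ell\}$ are within a factor $4$ of $w'(m_-)$, and so within a factor $16$ of each other.

For $o\in B\cup\{\ell\}$, write $v_o=\sum_{m\in B'}\gamma_{om}v_m$ with $|\gamma_{om}|\le1$. Put $\xi=\sum_{m\in B'}\gamma_{om}a_m$ and $Z=3\sum_{m\in Q}a_m$. By (1),
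$$H_2(a)=\frac1{3+Z}-\frac2{2+Z+\xi}+\frac1{1+Z+2\xi}=\frac{2(\xi-1)^2}{(3+Z)(2+Z+\xi)(1+Z+2\xi)}.$$
In each of the three denominators, every $a_m$ has a coefficient in $[1,5]$. By (3), $H_2$ is a test function.

At a flat component $\xi=1$, so $H_2=0$. At a steep component each denominator is at least $1/\tau$, so $H_2\le2\tau$. At $w'$ the denominators are $\lesssim1$ by (I). Therefore (∗) gives $(\xi-1)^2\lesssim\zeta^2/u$, that is,
$$\Big|w'(o)-\sum_{m\in B'}\gamma_{om}w'(m)\Big|\lesssim\frac{\zeta}{\sqrt u}\,w'(o). \tag{4}$$
The vectors $(v_m)_{m\in B'}$ are linearly independent, so $\gamma_{\ell m}=\sum_{o\in B}\beta_o\gamma_{om}$. Combining (4) for $\ell$ with (4) for each $o\in B$ yields
$$\Big|w'(\ell)-\sum_{o\in B}\beta_ow'(o)\Big|\lesssim\frac\zeta{\sqrt u}\,w'(\ell).$$
For $u\ge u_0$, this proves (Linear).

**Step 3: case (II) implies (Small) or (Large).** Now take ratio vectors at $o=i$. Let $\mathcal R\subset[1/2,2]$ consist of $1$ and the numbers $w_j(m_-)/w_j(m_+)$ for flat $j$. Consider the test function
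$$H_3(a)=\int_0^\infty e^{-t}\prod_{\kappa\in\mathcal R}\big(e^{-ta_-}-e^{-t\kappa a_+}\big)^2dt .$$
It vanishes at the flat components. At a steep component, $a_\pm$ are both at most $\tau$ or both at least $1/\tau$. Every factor is at most $1$, and the factor $\kappa=1$ alone gives $H_3\le2\tau$. By (∗), $H_3\lesssim\zeta^2/u$ at $w'$.

If one of $a_\pm$ were at most $1/10$ and the other at least $10$, then $t\in[1,2]$ would contribute $\gtrsim1$ to the integral, a contradiction. So either both weights $w'(m_\pm)$ are at most $10w'(i)$, or both are at least $w'(i)/10$. In the first case, (II) gives $w'(o)\lesssim(\zeta^2/u)\,w'(i)$ for all $o\in B\cup\{\ell\}$, which implies (Small). In the second case, it gives $w'(o)\gtrsim(u/\zeta^2)\,w'(i)$ for all such $o$, which implies (Large). ∎

#### 4.1.2 Proof of Theorem 1

**Complexity.** Since $s\lesssim1$, each round examines $\mathrm{polylog}$ sets $X$ per item and creates $\mathrm{polylog}$ groups.

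For given $X,\ell,B$, consider the statement that some $\beta$ in a given box yields a certified relation. After clearing denominators, this is a first-order formula over the reals, and it is one of finitely many formulas determined by $k$. Its free variables are the estimates, $\zeta$, $\tau$ and the endpoints of the box. By Tarski's theorem [12], it has a computable quantifier-free equivalent, which can be evaluated in $\mathrm{polylog}$ time. Bisecting the box $O(k\log(k/\zeta))$ times finds $\widehat\beta$.

**Progress.** Call $\ell\in Y$ *explained in $Y$* if some $X\subseteq Y$ and some relation $(\ell,B,\beta)$ have the property in Lemma 3. Fewer than $G$ items of any $Y$ are unexplained, since otherwise Lemma 3 would apply to the set of unexplained items.

Let $A$ be the random anchor set and let $\ell$ be uniform in $U\setminus A$. Given $A\cup\{\ell\}$, the item $\ell$ is uniform in this set. It is therefore unexplained in it with probability at most $1/4$.

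When the estimates are accurate, every consistent model is close to $M$, so every explained item is removed. Let $N_r=|U|$ after round $r$ if that round is executed and all estimates so far are accurate, and let $N_r=0$ otherwise. Then $\mathbb EN_{r+1}\le\mathbb EN_r/4$, so $\mathbb EN_R\le n4^{-R}\le1/(100n)$. Inaccurate estimates have total probability at most $1/(100n)$. Thus, with probability at least $1-1/(50n)$, all estimates are accurate and the algorithm does not fail.

**Validity.** On this event $M$ itself is consistent, so its heavy components obey all certified relations. Fix a heavy $j$ and put $a(\ell)=w_j(\ell)/w_j(i)$. For an item placed in a group of its own, set $\tilde a_j=a$. For the group labeled $B$, there are three cases. Since $B\neq\emptyset$, the first two exclude each other.

- Some member's relation satisfies (Small). Then every member has $a(\ell)\le16\zeta^2$. Set $\tilde a_j=0$ on the group.
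- Some member's relation satisfies (Large). Then every member has $a(\ell)\ge\zeta^{-2}/16$. Set $\tilde a_j=\zeta^{-2}/16$ on the group.
- Otherwise all of them satisfy (Linear). Set $\tilde a_j(\ell)=\sum_{m\in B}\widehat\beta_m\,a(m)$, using the coefficients of $\ell$. Then $|\tilde a_j(\ell)-a(\ell)|\le2\zeta a(\ell)$, and the values of $a$ on the group are within a factor $256$ of each other.

Property 1 of Definition 5 holds in each case.

If $T$ meets a group of the second kind, then $1/(1+a(T))$ and $1/(1+\tilde a_j(T))$ both lie in $[0,16\zeta^2]$. Otherwise they differ by at most
$$\frac{|a(T)-\tilde a_j(T)|}{1+a(T)}\le16n\zeta^2+2\zeta\le18\zeta .$$
The components that are not heavy contribute at most $k\zeta$ to $F_i(T)$. This proves property 2. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Auxiliary Lemma

**Lemma 4 (Bundles are nested).** *Fix a group, an index $h\in[L']$ and a scale $\sigma$. Let $T$ have at most $\sigma$ items, and lie either in the body or in a part $h'>h$. Then $y(T)$ is a linear combination of the features of the $(h,\sigma)$-bundles, with coefficients of absolute value $\lesssim1$.*

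*Proof.* Each item of $T$ is preceded, at most $L'$ layers earlier, by a layer of part $h$. Expand its feature in the last such layer. A layer is used in this way by at most $L'(k+2)$ items. With $C=2L'(k+2)$, we get
$$y(T)=\sum_{m\in\text{part }h}\gamma_my_m,\qquad \|\gamma\|_\infty\le C,\qquad\|\gamma\|_1\le C\sigma .$$
The positive and negative parts of $\gamma/C$ lie in the polytope $\{x\in[0,1]^{\text{part }h}:\sum_mx_m\le\sigma\}$. Its vertices are the indicators of sets of size at most $\sigma$. The bundles express the feature of each such set with coefficients at most $2$, so they express $y(T)$ with coefficients at most $4C$. ∎

#### 4.2.2 Proof of Theorem 2

Each group yields $\lesssim1$ bins. Hence there are $\mathrm{polylog}$ patterns, each with $\lesssim1$ test sets. A linear function of $y(T)$ can be optimized over $|T|\le\sigma$ by sorting, so all spanners take $n^2\cdot\mathrm{polylog}$ time. Each prediction sums features and solves $\mathrm{polylog}$ linear programs of size $\mathrm{polylog}$. It remains to bound the error.

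**Step 7.** Let $T^*$ be a union of at most $2k$ blocks. Take the pattern formed by the bins that $T^*$ meets. For a body that it meets in $N$ items, use the scale with $N\le\sigma<2N$.

We work in the direct sum of one copy of $\mathbb R^{k+2}$ per chosen body. Let $x^*$ list the features of the blocks of $T^*$ in these bodies. For a test set $T$, let $x(T)$ be the sum of the features of its bundles, each placed in the copy for its group. Let $\mathcal D$ be the set of these points.

By the choice of levels, the bundles in a test set are disjoint from each other and from the chosen singletons. By property 1 of a valid chart, for each heavy $j$ there is therefore an affine function $A_j$ with
$$A_j(x^*)=1+\tilde a_j(T^*),\qquad A_j(x(T))=1+\tilde a_j(T).$$
So at these points $\widetilde F=p^*/q^*$, where $q^*=\prod_{j\text{ heavy}}A_j$ and both polynomials have degree at most $k$.

A bundle has at most twice as many items as the corresponding block, and values of $\tilde a_j$ within a group differ by a factor of at most $512$. Hence $0<q^*(x(T))\le\Lambda q^*(x^*)$ with $\Lambda=(1+1024L)^k$.

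For each level $h$, let $\mathcal F_h$ consist of the features of the bundles allowed at that level. By Lemma 4, these families and $x^*$ satisfy the hypothesis of Lemma 5. So $|r(x^*)|\lesssim\max_{\mathcal D}|r|$ for every polynomial $r$ of degree at most $2k$. The estimates on the test sets are within $\eta=(k+19)\zeta$ of $\widetilde F$. By Lemma 6 and property 2, program (2) returns $F_i(T^*)$ up to an error $\eta'\lesssim\zeta$.

**Step 8.** Let $T_1,\dots,T_P$ be the blocks of $T$, so that $P\le\mathrm{polylog}$. For $x\in\{0,1\}^P$,
$$F_i\Big(\bigcup_{t:\,x_t=1}T_t\Big)=\sum_{j=1}^k\frac{\lambda_j}{1+\sum_tx_t\,w_j(T_t)/w_j(i)}=\frac{p^*(x)}{q^*(x)},$$
where $q^*$ is now the product of these $k$ denominators. Let $x^*$ be the all-ones vector, and let $\mathcal D$ consist of the vectors with at most $2k$ ones. Since $q^*$ is increasing, we may take $\Lambda=1$.

On $\{0,1\}^P$, a polynomial $r$ of degree at most $2k$ equals a multilinear polynomial with at most $(P+1)^{2k}$ terms. By Möbius inversion, each coefficient is a signed sum of at most $4^k$ values of $r$ on $\mathcal D$. Hence $|r(x^*)|\le4^k(P+1)^{2k}\max_{\mathcal D}|r|$. Lemma 6, applied to the values from step 7, bounds the final error by $2\cdot4^k(P+1)^{2k}\eta'\le\zeta\cdot\mathrm{polylog}$. ∎

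### 4.3 Proof of Theorem 3

Run both algorithms for every $i\in[n]$. By Theorems 1 and 2 and a union bound, with probability at least $9/10$ every $M(i\mid S)$ is predicted to within
$$\zeta\cdot\mathrm{polylog}\le u^{-20}/2\le\epsilon/(2n).$$
Repeat the whole procedure $O(\log(1/\delta))$ times, and predict each probability by the median over the runs. With probability at least $1-\delta$, a majority of the runs succeed, and then the same bound holds for all the medians.

For each slate, the resulting vector is within $\epsilon/2$ of $M(\cdot\mid S)$ in $\ell_1$. Replacing it by an $\ell_1$-nearest probability vector at most doubles the error.

One run estimates $n^2\cdot\mathrm{polylog}$ slates of size $\lesssim1$ and $n\cdot\mathrm{polylog}$ slates of size at most $n$. Even if a query takes time proportional to the size of its slate, the total cost is
$$n^2\tau^{-2}\,\mathrm{polylog}\le n^2u^{131}\lesssim n^2(n/\epsilon)^7.$$
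Evaluating a slate takes time $n^2\cdot\mathrm{polylog}\lesssim n^3/\epsilon$ per run. ∎

### 4.4 Proof of Theorem 4

Let $N$ be a monic polynomial of degree $2k-1$ whose roots are real and nonnegative, with $N(0)=0$. By partial fractions,
$$\frac{N(\theta)}{\prod_{j=1}^{2k}(1+j\theta)}=\sum_{j=1}^{2k}\frac{d_j}{1+j\theta},\qquad d_j=\frac{N(-1/j)}{\prod_{j'\ne j}(1-j'/j)}. \tag{5}$$
The numbers $d_j$ alternate in sign, and setting $\theta=0$ shows that they sum to zero. Let $D=\frac12\sum_j|d_j|$. Given weight functions $w_1,\dots,w_{2k}$, form one $k$-MNL from the odd indices and another from the even indices, with mixing probabilities $|d_j|/D$.

In both parts, the two models differ on some slate by at least a positive constant depending only on $k$. We take $\epsilon_k$ to be a third of the smaller of these constants. A learner then distinguishes the two models, so its transcripts under them must have total variation distance at least $1/3$.

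**Part 1.** Take $N(\theta)=\prod_{t=0}^{2k-2}(\theta-t)$. If a non-adaptive learner makes $q$ queries, some set $J$ of $2k$ items is among its slates with probability at most $q/\binom n{2k}$. Fix $o\in J$. Let $w_j$ give weight $1/j$ to $o$, weight $1$ to the rest of $J$, and weight $K$ to every item outside $J$.

On a slate consisting of $o$ and $t$ other items of $J$, component $j$ chooses $o$ with probability $1/(1+jt)$ and treats the others equally. Subsets of $J\setminus\{o\}$ give uniform choices. By (5), the models agree on all proper subsets of $J$ and differ on $J$. On a slate with an item outside $J$, their total variation distance is at most $2k/K$. Hence
$$\frac13\le\frac q{\binom n{2k}}+\frac{2kq}K,$$
and we let $K\to\infty$.

**Part 2.** Take $N(\theta)=\theta^{2k-1}$. Let $w_j$ give weight $n/j$ to item $1$ and weight $1$ to all other items. The models agree on slates without item $1$. On a slate consisting of item $1$ and $t$ others, their total variation distance is $1/D$ times the value of (5) at $\theta=t/n$.

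This is $\gtrsim1$ for the full slate, and at most $(b/n)^{2k-1}/D$ for slates of size at most $b$. Coupling the two executions query by query gives $1/3\le q\,(b/n)^{2k-1}/D$. ∎

## 5 Conclusion and Outlook

We showed that arbitrary mixtures of $k$ multinomial logits can be learned on all slates in time whose exponents in $n$ and $1/\epsilon$ are absolute constants. The method expresses items through a few anchors, using similarities that are simulated from choices. The function $f$ from our proof grows very rapidly, and the algorithm is not practical as it stands. Several questions remain.

- We did not optimize the exponents. Do $f(k,\epsilon)\,n^{1+o(1)}$ queries suffice, as they do for one component?
- Can the dependence on $k$ be made singly exponential, or even polynomial?
- Our predictor is a data structure and need not be a mixture. Exhaustive search converts it into a $k$-MNL, with error $O(\epsilon)$ and no further queries. Can this be done in fixed-parameter time?
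- What can be guaranteed when the oracle is only approximately a $k$-MNL?

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[2] F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. *ICALP*, 2026. Full version: arXiv:2601.04423.

[3] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

[4] F. Chierichetti, R. Kumar and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[6] W. Huleihel, A. Mazumdar and S. Pal. Fuzzy clustering with similarity queries. arXiv:2106.02212, 2021.

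[7] D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

[8] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[9] D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

[10] S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

[11] W. Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.

[12] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[13] X. Zhang, X. Zhang, P.-L. Loh and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

[14] Z. Zhao, P. Piech and L. Xia. Learning mixtures of Plackett–Luce models. *ICML*, 2016.

## Appendix A: Auxiliary Lemmata

The first lemma is used with $d=2k$, so that $d^2=L$.

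**Lemma 5 (Nested families bound a polynomial).** *Let $C\ge1$, and let $\mathcal F_1,\dots,\mathcal F_{d^2}$ be families of at most $C$ vectors each. Suppose that, for every $h$, the vector $x^*$ and all vectors of later families are linear combinations of $\mathcal F_h$ with coefficients in $[-C,C]$. Let $\mathcal D$ be the set of sums of at most one vector from each family, including $0$. Then every polynomial $r$ of degree at most $d$ satisfies*
$$|r(x^*)|\le\Gamma\max_{x\in\mathcal D}|r(x)|,$$
*where $\Gamma$ is computable from $C$ and $d$.*

*Proof.* We use induction on $d$. The claim is immediate if $d=0$. It is also immediate if some family is empty, since then $x^*=0$. By scaling, assume that $|r|\le1$ on $\mathcal D$.

Let $r_d$ be the homogeneous part of $r$ of degree $d$, and let $\mathcal T$ be the symmetric $d$-linear form with $\mathcal T(x,\dots,x)=r_d(x)$. For $x_h\in\mathcal F_h$, $h\in[d]$, the mixed difference of order $d$ removes all lower-degree terms:
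$$d!\,\mathcal T(x_1,\dots,x_d)=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,r\Big(\sum_{h\in I}x_h\Big).$$
So $|\mathcal T|\le2^d$ on $\mathcal F_1\times\dots\times\mathcal F_d$.

Let $\mathcal D'\subseteq\mathcal D$ be the set of sums formed from the next $(d-1)^2$ families. Every $x\in\mathcal D'\cup\{x^*\}$ is a combination of each of $\mathcal F_1,\dots,\mathcal F_d$, with coefficients at most $Cd^2$. Expanding the $h$-th argument of $\mathcal T$ in $\mathcal F_h$ gives $|r_d(x)|\le K$, where $K=(2C^2d^2)^d$.

Thus $|r-r_d|\le1+K$ on $\mathcal D'$. The induction hypothesis, applied to $r-r_d$, gives $|r(x^*)|\le K+(1+K)\,\Gamma(C,d-1)$. ∎

**Lemma 6 (Rational extrapolation).** *Suppose that $|r(x^*)|\le\Gamma\max_{\mathcal D}|r|$ for all polynomials $r$ of degree at most $2k$. Let $p^*,q^*$ have degree at most $k$, and suppose that for all $x\in\mathcal D$,*
$$0<q^*(x)\le\Lambda q^*(x^*)\qquad\text{and}\qquad|v_x-p^*(x)/q^*(x)|\le\eta.$$
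*Then (2) is feasible, and every solution satisfies $|p(x^*)-p^*(x^*)/q^*(x^*)|\le2\Gamma\Lambda^2\eta$.*

*Proof.* Scale both polynomials so that $q^*(x^*)=1$. Then $(p^*,q^*)$ is feasible. For any solution $(p,q)$, let $r=pq^*-p^*q$. At each $x\in\mathcal D$,
$$|r|\le|p-v_xq|\,q^*+|v_xq^*-p^*|\,q\le2\Lambda^2\eta .$$
Since $\deg r\le2k$ and $r(x^*)=p(x^*)-p^*(x^*)$, the claim follows. ∎
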